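# Bistable Gradient Networks at Strong Coupling: The Number of Attractors

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the attractors of the bistable gradient network (BGN) with Hebbian couplings, in the limit of many nodes $N$ and a fixed number $p$ of random binary patterns. McGraw and Menzinger showed that states orthogonal to the patterns are unstable once the coupling $\gamma$ exceeds 2. We ask how much multistability a stronger coupling can remove. There are at most $2^{(2/\gamma+o(1))N}$ attractors, and the power of $\gamma$ cannot be improved uniformly in $p$. For every $\epsilon>0$, all sufficiently large $\gamma$ and all $p\ge\gamma^{\epsilon}$, there are almost surely at least $2^{N\gamma^{-1-\epsilon}}$ attractors for large $N$. Hence no coupling polynomial in $p$ eliminates exponential multistability for all $p$, although $\gamma>3\cdot2^{p-1}/p$ does. The examples are mixture states in which the field on a small set of nodes is tuned almost to zero by means of the Hilbert–Kamke theorem.

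## I. Introduction

An associative memory usually has more attractors than it was designed to have. In the Hopfield network (HN) [1] at low loading, these extra states are mixtures of the stored patterns [2,3], and their number stays bounded as the network grows. When each unit is itself bistable, the number can instead grow exponentially with the size of the network.

We study this question for the BGN of Chinarov and Menzinger [4]. Its $N$ real variables obey $dx_i/dt=-\partial H/\partial x_i$, where

$$H=\sum_{i}\Big(\frac{x_i^4}{4}-\frac{x_i^2}{2}\Big)-\frac{\gamma}{2}\sum_{i,j}w_{ij}x_ix_j,\qquad w_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu. \tag{1}$$

Here $\gamma>0$ and the $\xi_i^\mu$ are independent uniform signs. Write $\xi_i=(\xi_i^1,\dots,\xi_i^p)$. The fixed-point equations are

$$x_i^3-x_i=h_i,\qquad h_i=\gamma\,m\cdot\xi_i,\qquad m=\frac1N\sum_i\xi_ix_i. \tag{2}$$

A node in a given field $h$ is bistable if $|h|<h_c=2\sqrt3/9$.

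McGraw and Menzinger [5] divided the attractors into retrieval states, mixture states and uncondensed states. The last group, which is absent from the HN, has of order $2^N$ members at weak coupling [6]. They showed that states orthogonal to the patterns lose stability at $\gamma=2$, and described the network as Hopfield-like beyond this point. Stable states of double-well units with Gaussian random couplings have since been counted by Kac–Rice, replica and perturbative methods [7–9]. We know of no corresponding count for the Hebbian network with $\gamma>2$.

This paper determines how far the instability found in [5] can be strengthened. Let $\mathcal N$ be the number of attractors, meaning asymptotically stable fixed points. For fixed $p$ and $\gamma$, let $\Sigma_p^+(\gamma)$ and $\Sigma_p^-(\gamma)$ be the upper and lower limits of $N^{-1}\log_2\mathcal N$ as $N\to\infty$. We prove that each of the following holds with probability one.

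**(A)** *For all $p$ and $\gamma$, $\Sigma_p^+(\gamma)\le2/\gamma$.*

**(B)** *If $\gamma>3\cdot2^{p-1}/p$, then $\mathcal N$ stays bounded as $N\to\infty$.*

**(C)** *If $n$ is even and $\gamma^2(1+\gamma)/3<n\le p$, then $\Sigma_p^-(\gamma)\ge2^{-n}\binom{n}{n/2}$. Also, $\Sigma_p^-(\gamma)\ge3/8$ whenever $p\ge4$ and $\gamma\le13/4$.*

**(D)** *For every $\epsilon>0$ there is a $\gamma_0(\epsilon)$ such that*

$$\Sigma_p^-(\gamma)>\gamma^{-1-\epsilon}\qquad\text{whenever }\gamma\ge\gamma_0(\epsilon)\text{ and }p\ge\gamma^\epsilon.$$

The main result is (D). The symmetric mixtures behind (C) give only $\Sigma^-\gtrsim\gamma^{-3/2}$ and use about $\gamma^3$ patterns. Statement (D) shows that the exponent in (A) is the correct one, and that it can be approached with far fewer patterns.

Removing the diagonal of $w$ is equivalent, after rescaling $x$, to replacing $\gamma$ by $\gamma/(1-\gamma p/N)$. All of our arguments tolerate this vanishing change.

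## II. Stability and the number of attractors

We call $\xi_i\in\{\pm1\}^p$ the *type* of node $i$. Grouping nodes by type is a standard device at low loading (see [3]). The number $N_\xi$ of nodes of type $\xi$ satisfies $N_\xi/N\to2^{-p}$ almost surely, and this is the only property of the patterns that we use. The symbols $E$ and $\Pr$ refer to a uniformly chosen type.

In a fixed point of the HN with zero diagonal, $x_i\,m\cdot\xi_i\ge p/N$ for every $i$. Nodes of the same type therefore agree, and there are at most $2^{2^p}$ fixed points. In the BGN such nodes share a field, but they may occupy different wells.

### A. Upper bounds

Put $q_i=3x_i^2-1$. At an attractor, the Hessian $\operatorname{diag}(q_i)-\gamma w$ is positive semidefinite, so $q_i>0$. The $p\times p$ susceptibility matrix

$$\chi_N=\frac{\gamma}{N}\sum_i\frac{\xi_i\xi_i^T}{q_i} \tag{3}$$

has the same nonzero eigenvalues as the matrix $(\gamma w_{ij}/\sqrt{q_iq_j})$. Thus $\chi_N\preceq I$ at every attractor. Conversely, a fixed point with all $q_i>0$ and $\chi_N\prec I$ is an attractor. Taking a diagonal entry of (3), we see that every attractor satisfies

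$$\sum_i1/q_i\le N/\gamma. \tag{4}$$

Suppose that a fraction $\nu\in(0,1)$ of the nodes of some type are positive. These nodes and the negative ones occupy the two outer roots of the cubic (2), with curvatures $q_+$ and $q_-$. If $x_0$ is the middle root, then

$$q_+q_-=(4-3x_0^2)(1-3x_0^2)\le4.$$

The binary entropy in bits obeys $\operatorname{Ent}(\nu)\le2\sqrt{\nu(1-\nu)}$ [10]. Hence

$$\frac{\nu}{q_+}+\frac{1-\nu}{q_-}\ge2\sqrt{\frac{\nu(1-\nu)}{q_+q_-}}\ge\frac12\operatorname{Ent}(\nu),$$

and (4) gives $\sum_\xi N_\xi\operatorname{Ent}(\nu_\xi)\le2N/\gamma$. There are at most $(N+1)^{2^p}$ lists $(\nu_\xi)$, so attractors have at most $(N+1)^{2^p}2^{2N/\gamma}$ sign vectors.

Given its signs, an attractor is described by at most $2^{p+1}$ unknowns. Equation (2) expresses the cube of each unknown as a linear function of them all, so there are at most $3^{2^{p+1}}$ solutions. This proves (A).

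Now suppose that some type $\xi$ has $|h|\le h_c$. Then $q_i\le3$ on all nodes of types $\pm\xi$. The quadratic form (3) at the unit vector $\xi/\sqrt p$ is therefore at least

$$\frac{\gamma p\,(N_\xi+N_{-\xi})}{3N}\longrightarrow\frac{\gamma p\,2^{1-p}}{3}.$$

Under the hypothesis of (B) this exceeds 1. For large $N$, every attractor then has all $|h_i|>h_c$ and is constant on each type. Thus $\mathcal N\le3^{2^p}$, proving (B).

### B. States with free nodes

Both lower bounds rest on one criterion. Let $X_+(h)>1/\sqrt3$ and $X_-(h)<-1/\sqrt3$ be the stable branches of $x^3-x=h$. Let $X(h)$ be the branch having the sign of $h$, and set $X(0)=0$.

Fix $m\in\mathbb R^p$, with fields $h=\gamma m\cdot\xi$. Choose a set $\mathcal F$ of *free* types on which $|h|<h_c$, including all types with $h=0$. Define the mean output $\bar x$ and mean response $\bar\chi$ of a type as follows.

- Off $\mathcal F$, put $\bar x=X(h)$ and $\bar\chi=X'(h)$.
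- On $\mathcal F$, define $\nu$ by $\nu X_+(h)+(1-\nu)X_-(h)=0$. Put $\bar x=0$ and $\bar\chi=\nu X_+'(h)+(1-\nu)X_-'(h)$.

At $h=0$ we have $\nu=\bar\chi=1/2$.

**Counting criterion.** *If*

$$m=E[\xi\bar x],\qquad\chi\equiv\gamma E[\xi\xi^T\bar\chi]\prec I, \tag{5}$$

*then $\Sigma^-_{p'}(\gamma)\ge E[\operatorname{Ent}(\nu)\mathbf 1_{\mathcal F}]$ for all $p'\ge p$.*

To prove this, assign the branch $X_+$ to any $\lfloor\nu N_\xi\rfloor$ nodes of each free type and $X_-$ to the rest of that type. Assign the aligned branch to all other nodes. Write $X_{(i)}$ for the branch of node $i$. The map

$$m'\mapsto\frac1N\sum_i\xi_iX_{(i)}(\gamma m'\cdot\xi_i)$$

does not depend on which nodes were chosen. Near $m$ it converges in $C^1$ to a map with fixed point $m$ and derivative $\chi$. Since $I-\chi$ is invertible, it has a fixed point tending to $m$, at which $\chi_N\prec I$ for large $N$. Every choice of nodes thus gives a different attractor, and Stirling's formula gives the bound.

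Additional patterns can be given zero overlap. They add to $\chi$ a block $\gamma E[\bar\chi]I$, and $\gamma E[\bar\chi]<1$ because it is a diagonal entry of $\chi$.

The uncondensed states of [5] orthogonal to all patterns correspond to $m=0$ with every type free. Then $\chi=(\gamma/2)I$, and we recover the threshold $\gamma=2$.

## III. Spurious attractors: Even mixture states

In the HN, a symmetric mixture of an even number of patterns is unstable [2]. We show that in the BGN the wells can hold its zero-field nodes in place.

Take $n$ patterns, $n$ even, with common overlap $m_0>0$. Let $S=\xi^1+\dots+\xi^n$, $a=\gamma m_0$ and $\mathcal F=\{S=0\}$. Self-consistency reads

$$nm_0=E[SX(aS)]. \tag{6}$$

The right side has a positive limit as $m_0\downarrow0$ and grows sublinearly, so a solution exists. It satisfies $E[X^4-X^2]=\gamma nm_0^2$, while Bessel's inequality gives $nm_0^2\le E[X^2]$. It follows that $E[X^2]\le1+\gamma$. Under the first hypothesis of (C), therefore,

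$$a^2\le\gamma^2(1+\gamma)/n<3.$$

By permutation symmetry, $\chi$ has one eigenvalue along $(1,\dots,1)$ and one on the orthogonal complement. The first is $(\gamma/n)E[S^2\bar\chi]$. It is less than 1 by (6), because $hX'(h)<X(h)$ for $h>0$. The second is

$$\gamma E[(1-\xi^1\xi^2)\bar\chi]=\gamma E[\bar\chi(aS')], \tag{7}$$

where $S'$ is a sum of $n-2$ signs. Averaging over the same two bits in the self-consistency equation gives

$$1=\gamma E\Big[\frac{X(aS'+2a)-X(aS'-2a)}{4a}\Big]. \tag{8}$$

We compare (7) and (8) term by term. The function $X'$ is convex on each half-line, since $X'''=(90X^2+6)/(3X^2-1)^5$, and the jump of $X$ at zero is upward. For $S'\ne0$, the quotient in (8) is therefore at least $X'(aS')$. For $S'=0$ it equals $1/(X(2a)^2-1)$, which exceeds $1/2$ because $2a<2\sqrt3$. Hence (7) is less than 1, and the counting criterion gives $\Sigma_p^-\ge\Pr(S=0)$.

For $n=4$ we can be more precise. Put $x=X(2a)$. Equation (6) gives $m_0\ge3x/8$, so $x^2\ge1+3\gamma/4$. The eigenvalue (7) is then at most

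$$\frac\gamma4+\frac{\gamma}{4+9\gamma/2},$$

which is below 1 for $\gamma\le13/4$. This completes the proof of (C).

## IV. Spurious attractors: Tuned mixture states

To prove (D) we need a free set of probability nearly $1/\gamma$. We start from a large odd mixture, whose fields are odd multiples of a common unit and so avoid a gap around zero. We then add a few patterns with much larger overlaps. These displace the fields slightly, and we arrange that just one rare group of types reaches the centre of the gap.

The difficulty is that self-consistency leaves only integer parameters to adjust. With them we must place the field to an accuracy that is an arbitrarily high inverse power of the number of patterns.

### A. Sums over the odd integers

Let $y(U)=U^{1/3}$ be the real cube root. Throughout this section $z$ runs over the odd integers. For $|R|\le1/2$, define the error of the midpoint rule by

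$$\mathcal E\Psi(R)=\sum_z\Big[\Psi(z+R)-\frac12\int_{z+R-1}^{z+R+1}\Psi(U)\,dU\Big],\qquad g=\mathcal Ey.$$

The terms $z=\pm1$ together contain a single integral over $[R-2,R+2]$. Their sum is thus smooth in $R$ even if $\Psi$ has an integrable singularity at zero. Every other term is bounded by the supremum of $|\Psi''|$ on its interval, and similarly after differentiation. Hence $g$ is smooth and odd, and $g'=\mathcal Ey'$.

Since $y'$ is strictly convex on each half-line,

$$g_1\equiv-g'(0)>0.$$

Fix $R_0\in(0,1/2]$ such that $g'\le-g_1/2$ on $[-R_0,R_0]$. For odd $l\ge3$ the differentiated integrals telescope, and

$$|g^{(l)}(0)|=\Big|\sum_zy^{(l)}(z)\Big|\ge2|y^{(l)}(1)|\ge\tfrac49(l-2)!. \tag{9}$$

We need a simple Euler–Maclaurin formula of the type in [11]. For $i=0,1$, large $\sigma$ and a smooth decaying function $\phi$,

$$\frac2\sigma\sum_z\phi\Big(\frac{z+R}{\sigma}\Big)y^{(i)}(z+R)=\sigma^{1/3-i}\!\int\phi\,y^{(i)}+\frac2\sigma\phi(0)g^{(i)}(R)+O(\sigma^{-5/3}). \tag{10}$$

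Indeed, the remainder equals $(2/\sigma)\mathcal E\Psi$ for $\Psi(U)=[\phi(U/\sigma)-\phi(0)]y^{(i)}(U)$. This function satisfies

$$|\Psi^{(l)}(U)|\le C_l\min(1,|U|/\sigma)\,|U|^{1/3-i-l},$$

and $\sum_z\min(1,|z|/\sigma)|z|^{-5/3}=O(\sigma^{-2/3})$. The same bound holds for any fixed number of derivatives in $R$. The constants involve only finitely many Schwartz seminorms of $\phi$. By linearity, we may also differentiate with respect to parameters in $\phi$.

Finally, let $S$ be a sum of $n$ signs, with $n$ odd and $\sigma=\sqrt n$. Fourier inversion gives

$$\Pr(S=z)=\frac2\sigma\beta_n(z/\sigma),\qquad\beta_n(x)=\frac1{2\pi}\int_{|\omega|\le\pi\sigma/2}\cos^n(\omega/\sigma)e^{i\omega x}d\omega. \tag{11}$$

If $\varphi$ is the standard Gaussian density, every fixed Schwartz seminorm of $\beta_n-\varphi$ is $O(1/n)$. To see this, note that the truncated function $\cos^n(\omega/\sigma)$ is $C^{n-1}$. Each fixed derivative of it differs from that of $e^{-\omega^2/2}$ by $O(n^{-1}e^{-\omega^2/8})$. This follows by expanding $\log\cos$ for $|\omega|\le n^{1/4}$, and from $\cos x\le e^{-x^2/2}$ beyond that range.

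### B. The ansatz

Fix a large number $L\ge2/\epsilon$. Let $n$ be an odd integer nearest to $\gamma^{1/L}$, and put

$$\sigma=\sqrt n,\qquad J=\lceil\log_2(\gamma n)\rceil.$$

We also use an integer $s$, chosen in Section IV D and depending only on $L$. All limits below are taken as $\gamma\to\infty$, and constants may depend on $L$.

The mixture contains $n+s+J$ patterns. Its overlap vector is proportional to a vector $b$ with the following entries:

- $n$ *light* patterns have weight 1.
- $s$ *tuning* patterns have weights $b_j=k_j+\theta_j$, for $1\le j\le s$.
- $J$ *splitting* patterns, indexed by $s<j\le s+J$, have weights $b_j=k_j+\theta_j$ with common values $k_j=k_0$ and $\theta_j=\theta_0$.

The $k_j$ will be even integers. Let $S$ be the sum of the light bits of a type. Let $\eta=(\eta_j)$ be its remaining bits, and let $T$ be the sum of its splitting bits. Then

$$U\equiv b\cdot\xi=z+R,\qquad z=S+K,\quad K=\sum_jk_j\eta_j,\quad R=\sum_j\theta_j\eta_j,$$

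where $z$ is odd. For an unknown $\lambda>0$, put

$$\kappa=\frac1{\gamma\lambda},\qquad m=\kappa^{-1/2}\lambda b,\qquad\text{so that}\quad h=\kappa^{-3/2}U.$$

Let $\psi$ be a smooth even function, equal to 0 on $[-\frac12,\frac12]$ and to 1 outside $(-1,1)$. Define

$$Y(U)=\psi(JU)\,\kappa^{1/2}X(\kappa^{-3/2}U)=\psi(JU)\,y(U)\,\Upsilon(\kappa|U|^{-2/3}). \tag{12}$$

Here $\Upsilon(v)$ is the positive root of $\Upsilon^3-v\Upsilon=1$. It is analytic near zero, with $\Upsilon(0)=1$. We will solve

$$\lambda b=E[\xi\,Y(U)], \tag{13}$$

and check at the end that the cutoff affects exactly the free types.

To allow real $k_j$ temporarily, we define the conditional averages of $Y$ and $SY/n$ through (11):

$$F(\eta)=\frac2\sigma\sum_z\beta_n\Big(\frac{z-K}\sigma\Big)Y(z+R),\qquad G(\eta)=\frac2\sigma\sum_z\beta_n\Big(\frac{z-K}\sigma\Big)\frac{z-K}{n}Y(z+R).$$

For even integers $k_j$, equation (13) is exactly

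$$\lambda=E[G],\qquad E[\eta_jF-b_jG]=0\quad(1\le j\le s+J). \tag{14}$$

### C. Self-consistency equations

Put $f(\alpha)=\int\varphi(x-\alpha)y(x)\,dx$ and $f_1=\int|x|^{4/3}\varphi(x)\,dx$. The function $f$ is smooth and odd. Since $\int|x|^{10/3}\varphi=\frac73f_1$,

$$f(\alpha)=f_1\big(\alpha-\alpha^3/9\big)+O(\alpha^5). \tag{15}$$

Define $M\asymp\sigma^{5/9}$ by $M^3=9\varphi(0)\sigma^{5/3}/f_1$, and rescale:

$$\lambda=\rho f_1\sigma^{-2/3},\qquad\theta_0=u/J,\qquad k_0=MJ^{-1/3}\tau,\qquad k_j=Mt_j\quad(1\le j\le s).$$

The unknowns are $\rho$, $u$ and $\theta=(\theta_1,\dots,\theta_s)$. The parameters are $\tau$ and $t=(t_1,\dots,t_s)$. We work in the fixed domain

$$\tfrac12\le\rho\le2,\quad|u|\le2,\quad\|\theta\|_1\le R_0/2,\quad|\tau|\le2g_1^{1/3},\quad|t_j|\le1.$$

Every error estimate in this subsection holds uniformly there, together with any fixed number of derivatives in these variables.

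Call $\eta$ *typical* if $|T|\le R_0J/4$. This condition does not involve the variables, and it implies $|R|\le R_0$. By Hoeffding's inequality it fails with probability at most $2e^{-R_0^2J/32}$. Once $L$ exceeds an absolute constant, both this probability and $\kappa$ are $O(\sigma^{-10})$. For every $\eta$ we have the crude bound $F,G=O(\sigma)$, since differentiating the cutoff costs only powers of $J=O(\log\sigma)$.

Let $\alpha_j=b_j/\sigma$ and $\alpha=\sum_j\alpha_j\eta_j=O(J\sigma^{-4/9})$. For typical $\eta$, all $|z+R|$ are at least $1/2$, so $Y=y+O(\kappa)$ by (12). Apply (10) with $\phi(x)=\beta_n(x-\alpha)$ and with $\phi(x)=(x-\alpha)\beta_n(x-\alpha)$. This gives

$$F=\sigma^{1/3}f(\alpha)+\frac2\sigma\varphi(\alpha)g(R)+O(\sigma^{-5/3}),\qquad G=\sigma^{-2/3}f'(\alpha)+O(\sigma^{-2}). \tag{16}$$

Now $E[\eta_j\alpha]=\alpha_j$ and $E[\eta_j\alpha^3]=3\alpha_jE[\alpha^2]-2\alpha_j^3$. Thus (15) yields

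$$E[\eta_jf(\alpha)-\alpha_jf'(\alpha)]=\tfrac29f_1\alpha_j^3+O(J^5\sigma^{-20/9}).$$

Substituting (16) and the definition of $M$, we obtain

$$\frac{\sigma}{2\varphi(0)}E[\eta_jF-b_jG]=\Big(\frac{k_j}{M}\Big)^3+E[\eta_jg(R);\ \eta\text{ typical}]+O(\sigma^{-4/9}). \tag{17}$$

The largest error is $\sigma b_j\,O(\sigma^{-2})$, which comes from $G$. Replacing $b_j^3$ by $k_j^3$ costs $O(1/M)$, and atypical $\eta$ contribute $O(\sigma^{-7})$.

Write $R=R'+uT/J$, where $R'=\sum_{j=1}^s\theta_j\eta_j$. The $J$ splitting equations are identical, and we replace them by their sum. Taylor's formula and $E|T|^3=O(J^{3/2})$ give

$$E[Tg(R'+uT/J);\ \eta\text{ typical}]=u\,E[g'(R')]+O(J^{-1/2}).$$

In a tuning equation, replacing $R$ by $R'$ also costs $O(J^{-1/2})$. The normalized system (14) therefore converges, with all derivatives, to

$$\rho=1,\qquad\tau^3+u\,E[g'(R')]=0,\qquad t_j^3+E[\eta_jg(R')]=0\quad(1\le j\le s). \tag{18}$$

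At $\tau_*=g_1^{1/3}$ and $t=0$, this system has the solution $(\rho,u,\theta)=(1,1,0)$. Its Jacobian there is $\operatorname{diag}(1,-g_1,\dots,-g_1)$. By the implicit function theorem, for large $\gamma$ equation (14) has a locally unique solution for all $(\tau,t)$ in a fixed neighbourhood of $(\tau_*,0)$. This solution converges, with all derivatives, to that of (18).

The quantity to be tuned is the value of $U$ when $z=1$ and all $\eta_j=-1$:

$$\Delta_\gamma(\tau,t)=1-u-\sum_{j=1}^s\theta_j.$$

By uniqueness it is symmetric in $t_1,\dots,t_s$. Its limit $\Delta_\infty$ satisfies $\Delta_\infty(\tau,0)=1-\tau^3/g_1$.

### D. Tuning the field to zero

We use the principal auxiliary theorem (the *Kernsatz*) of Kamke [12], which extends Hilbert's solution of Waring's problem.

**Hilbert–Kamke theorem.** *For each $r\ge2$ there are positive integers $s_0,A$ and constants $0<c_i<c_i'$ $(2\le i\le r)$ with the following property. Suppose that $P_1,\dots,P_r$ are multiples of $A$, that $P_1$ is sufficiently large, and that $c_iP_1^i<P_i<c_i'P_1^i$ for $2\le i\le r$. Then there are integers $d_1,\dots,d_{s_0}\ge0$ with $\sum_jd_j^{\,i}=P_i$ for all $1\le i\le r$.*

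Any $s\ge s_0$ also works, by adding zeros. The theorem lets us vary one power sum while holding the others fixed. We must first show that $\Delta_\infty$ is sensitive to power sums of arbitrarily high degree.

Let $\tanh\theta=\sum_{l\text{ odd}}a_l\theta^l$, and define the odd formal power series

$$\Lambda(\theta)=\sum_{l\text{ odd}}a_l\,g^{(l)}(0)\,\theta^l,\qquad\Theta(x)=\Lambda^{-1}(-x^3)=\sum_l\Theta_lx^l.$$

The compositional inverse exists because $\Lambda'(0)=-g_1\ne0$. Since $|a_l|\ge(2/\pi)^l$, the bound (9) shows that $\Lambda$ has zero radius of convergence. Consequently $\Lambda^{-1}$ is not a polynomial, for otherwise its inverse would converge.

We can therefore fix an odd $\ell\ge6L$ with $\Theta_\ell\ne0$. Put $r=2\ell^2$ and $s=\max(r,s_0)$. These choices are not circular, since $\Theta$ does not depend on $s$.

Expand $\Delta_\infty(\tau,\cdot)$ to degree $r$ about a diagonal point $(t_0,\dots,t_0)$. As $s\ge r$, the Taylor polynomial is uniquely a polynomial in the power sums

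$$\pi_i=\sum_j(t_j-t_0)^i,\qquad1\le i\le r.$$

Its coefficients are fixed linear combinations of derivatives of $\Delta_\infty$. Let $\Gamma(\tau,t_0)$ be the coefficient of the monomial $\pi_\ell$. We claim that

$$\Gamma(\tau_*,0)=-\Theta_\ell\ne0. \tag{19}$$

In (18), $\theta$ is odd in $t$ and $u$ is even. Since $\ell$ is odd, only $-\sum_j\theta_j$ contributes to (19). We use the formal identity

$$E[\eta_jg(R')]=\sum_{l\text{ odd}}a_l\,\theta_j^l\,E[g^{(l)}(R')]. \tag{20}$$

This is immediate when $g$ is replaced by an exponential, and it follows for every Taylor series by comparing coefficients.

Substitute $t=x(1,\zeta,\dots,\zeta^{\ell-1},0,\dots,0)$ in the Taylor series at $t=0$, where $\zeta$ is a primitive $\ell$-th root of unity. Then $\pi_1=\dots=\pi_{\ell-1}=0$ and $\pi_\ell=\ell x^\ell$. Every symmetric series therefore equals its constant term up to $O(x^\ell)$. In particular,

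$$E[g^{(l)}(R')]=g^{(l)}(0)+O(x^\ell).$$

Since $\theta_j=O(x)$, equations (18) and (20) give $\Lambda(\theta_j)=-t_j^3+O(x^{\ell+1})$. Hence

$$\sum_j\theta_j=\sum_j\Theta(t_j)+O(x^{\ell+1})=\ell\,\Theta_\ell\,x^\ell+O(x^{\ell+1}),$$

which proves (19).

On the diagonal, (18) gives $\theta_j=(1+o(1))t_0^3/g_1$ as $t_0\to0$. By continuity we can fix a small $t_0>0$ and a $\tau_0$ near $\tau_*$ such that, at $(\tau_0;t_0,\dots,t_0)$,

$$\Delta_\infty=0,\qquad\partial_\tau\Delta_\infty\ne0,\qquad\Gamma\ne0,\qquad u>\tfrac34,\qquad\theta_1=\dots=\theta_s>0. \tag{21}$$

We now choose the integers. Let $\delta=2/M$. All $k_j$ are even integers precisely when $t_j\in\delta\mathbb Z$ and $\tau\in J^{1/3}\delta\mathbb Z$. Let $\hat t_0$ be a multiple of $\delta$ nearest to $t_0$. Take $P_1$ to be a multiple of $A$ nearest to $\delta^{-1+1/(2\ell)}$. For $i\ge2$, take $P_i$ to be a multiple of $A$ nearest to the middle of its permitted interval. Apply the theorem and put

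$$t_j=\hat t_0+\delta d_j.$$

Since $d_j\le P_1$, we have $|t_j-\hat t_0|=O(\delta^{1/(2\ell)})$. As $r=2\ell^2$, Taylor's theorem gives

$$\Delta_\gamma(\tau,t)=Q_{\gamma,\tau}(\delta P_1,\delta^2P_2,\dots,\delta^rP_r)+O(\delta^\ell), \tag{22}$$

where the polynomial $Q_{\gamma,\tau}$ has bounded degree and coefficients. This estimate is uniform over all permitted $P_2,\dots,P_r$.

By (21), we can choose $\tau\in J^{1/3}\delta\mathbb Z$, tending to $\tau_0$, so that $\Delta_\gamma=O(J^{1/3}\delta)$. Keep this $\tau$ and vary only $P_\ell$, choosing new $d_j$ at each step.

The argument $\delta^\ell P_\ell$ moves in steps of $A\delta^\ell$. In either direction it can travel a distance of order $(\delta P_1)^\ell\asymp\delta^{1/2}$, which is much larger than $J^{1/3}\delta$. Throughout this range, the derivative of $Q_{\gamma,\tau}$ in that argument tends to $\Gamma(\tau_0,t_0)\ne0$, because all the arguments tend to zero. Thus $Q_{\gamma,\tau}$ changes sign at some step. At that step,

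$$\Delta_\gamma=O(\delta^\ell)=O(\sigma^{-10L/3})=o(\gamma^{-3/2}). \tag{23}$$

### E. Free nodes and stability

We now have a solution of (13) satisfying (23). Let $\mathcal F$ consist of the types with $z=1$ and all $\eta_j=-1$, together with their negatives. Since $\kappa\ge1/\gamma$ for large $\gamma$, the field on $\mathcal F$ satisfies

$$|h|=\kappa^{-3/2}|\Delta_\gamma|\to0.$$

These types are therefore bistable, and $\nu$ and $\bar\chi$ both tend to $1/2$ on them.

Every other type with $z=1$ has

$$U=\Delta_\gamma+2\sum_{j:\,\eta_j=1}\theta_j\ge1/J$$

by (21). The case $z=-1$ is symmetric, and $|U|\ge1$ when $|z|\ge3$. The cutoff in (12) is thus 0 on $\mathcal F$ and 1 elsewhere. Equation (13) is therefore exactly the first condition in (5).

Because $\sum_jk_j=o(\sigma)$, equation (11) gives

$$\Pr(\mathcal F)=2^{1-s-J}\Pr\Big(S=1+\sum_{j=1}^{s+J}k_j\Big)\asymp\frac{2^{-J}}{\sigma}\asymp\frac1{\gamma\sigma^3}. \tag{24}$$

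It remains to prove stability. The matrix in (5) is

$$\chi=\lambda^{-1}E[\xi\xi^TY'(U)]+\gamma E[\xi\xi^T\bar\chi\,\mathbf 1_{\mathcal F}]. \tag{25}$$

The second term has norm at most $\gamma(n+s+J)\Pr(\mathcal F)=O(1/\sigma)$. In the first term, $0\le Y'(U)=O(J)$ at all attained values of $U$. Atypical $\eta$ therefore contribute $o(1/\sigma)$ to $\chi$.

For typical $\eta$, put $D_i=E[(S/\sigma)^iY'(U)\mid\eta]$ for $i=0,1,2$. Formula (10), applied to $y'$, gives

$$D_i=\sigma^{-2/3}\!\int x^i\varphi(x)y'(x+\alpha)\,dx+\frac2\sigma(-\alpha)^i\varphi(\alpha)g'(R)+O(\sigma^{-5/3}).$$

The three integrals are $f_1+O(\alpha^2)$, $O(\alpha)$ and $f_1/3+O(\alpha^2)$. Also $\lambda=f_1\sigma^{-2/3}+o(1/\sigma)$ by (14) and (16). Since $\alpha=o(\sigma^{-1/3})$ and $g'(R)\le-g_1/2$, there is a constant $c>0$ such that

$$D_0\le\lambda-2c/\sigma,\qquad D_1=o(1/\sigma),\qquad D_2\le\lambda/2. \tag{26}$$

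Permutation symmetry of the light patterns splits the first term of (25) into two blocks. We bound the contribution of typical $\eta$ to each.

The first block acts on vectors $v$ whose light coordinates all equal $v_0/\sigma$, with remaining coordinates $v'$. For these vectors, $v\cdot\xi=v_0S/\sigma+v'\cdot\eta$. By (26),

$$E[(v\cdot\xi)^2Y'(U)\mid\eta]\le(\lambda-c/\sigma)\big(v_0^2+(v'\cdot\eta)^2\big).$$

The last factor has mean $|v|^2$.

The second block acts on vectors supported on the light patterns whose coordinates sum to zero. Its eigenvalue involves $(1-\xi^1\xi^2)Y'(U)$, where $\xi^1,\xi^2$ are light bits. Since

$$E[1-\xi^1\xi^2\mid S]=\frac{n^2-S^2}{n(n-1)}\le\frac n{n-1},$$

its conditional mean is at most $nD_0/(n-1)\le\lambda-c/\sigma$.

Dividing by $\lambda\asymp\sigma^{-2/3}$, we obtain for some $c'>0$ and all large $\gamma$

$$\chi\preceq\big(1-c'\sigma^{-1/3}+O(\sigma^{-1})\big)I\prec I.$$

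The counting criterion and (24) now give

$$\Sigma_p^-(\gamma)\ge c''\gamma^{-1-3/(2L)}\qquad\text{for all }p\ge n+s+J,$$

with $c''>0$. For large $\gamma$ we have $n+s+J\le2\gamma^{1/L}$. Since $L\ge2/\epsilon$, this proves (D).

## V. Conclusions

We have determined the power law by which strong coupling removes attractors from the BGN, with $N\to\infty$ taken at fixed $p$. By (A) and (D),

$$\sup_p\Sigma_p^\pm(\gamma)=\gamma^{-1+o(1)}\qquad(\gamma\to\infty).$$

The instability at $\gamma=2$ found in [5] is the point at which the bound $2/\gamma$ falls below one bit per node. Beyond it, a mixture state can still contain an extensive set of free nodes. With five patterns, the number used in the simulations of [5], there are at least $2^{(3/8-o(1))N}$ attractors up to $\gamma=13/4$.

The Hopfield property of having boundedly many attractors is recovered at sufficiently strong coupling, by (B). However, (C) and (D) together show that for every fixed $k$ and all sufficiently large $p$, exponential multistability persists throughout $0<\gamma\le p^k$. The coupling needed to end it thus grows faster than every power of $p$ and at most exponentially. We have not located it within that range.

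These results concern the number of attractors and do not estimate their basins. The tuned states require very large $\gamma$ and $N$, and we do not claim that a random input is likely to reach one. They show that no stability argument valid for all $p$ can improve the power of $\gamma$ in (A).
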